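# The Exact Price of Adapting to Every Simple Bias in Randomized Trials Augmented with Real-World Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive targeted maximum likelihood estimation (A-TMLE) borrows from real-world data by learning a highly adaptive lasso (HAL) model for their bias. It aims to match an oracle that knows which basis functions the bias contains, while remaining valid when the bias is complex. We ask how closely any estimator can meet this aim at all finite zero-order HAL biases at once. We require only asymptotic linearity at those biases and $\sqrt n$-consistency at each fixed distribution. Under homoskedasticity, we determine the smallest possible worst-case excess variance over the oracle. It is the largest gap, over compact sets of knots, between the squared lengths of two projections of the trial's inverse probability weight: one onto the germ space of a Brownian sheet, the other onto its sharp space. This price is zero for additive HAL. With two-way interactions it is positive whenever there is any variance to be saved. With all interactions, and $\ell$ independent covariates unrelated to enrollment and treatment, it is at least $1-2(0.88)^\ell$ times the worst-case price of ignoring the external outcomes.

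## 1 Introduction

Hybrid studies supplement a randomized controlled trial with real-world data in the hope of reaching a conclusion with fewer randomized patients. The difficulty is that external outcomes can differ systematically from trial outcomes. If nothing is assumed about this bias, an efficient estimator of the average treatment effect makes no first-order use of the external outcomes. If the bias is known to be a combination of a few given functions, the variance can be much smaller.

Van der Laan, Qiu, Tarp and van der Laan [1] proposed to learn those functions with HAL [3]. Their A-TMLE theorem concerns one distribution at a time. If the learned model approaches an oracle model in a suitable sense, the estimator has the variance associated with that model. The theorem leaves open how small the oracle models of a single procedure can be across different distributions.

Call a bias *simple* if it is a finite combination of HAL basis functions. Our question is the following.

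> How close can one estimator come to the oracle variance at every simple bias, if it must remain $\sqrt n$-consistent at every other bias?

One might expect the answer "arbitrarily close". Both requirements are pointwise, and the familiar objections to super-efficiency concern uniformity. We show that this expectation is wrong as soon as covariates may interact.

First, we prove that the minimax excess variance equals
$$
\sigma^2\sup_K\{v^+(K)-v(K)\}.
$$
Here $K$ ranges over compact sets of knots and $\sigma^2$ is the residual variance. The quantity $v(K)$ is the variance cost of correcting for biases with knots in $K$, and $v^+(K)$ is the cost for knots arbitrarily close to $K$. An estimator that beats this value fails to be $\sqrt n$-consistent at some fixed distribution.

Second, we give an estimator that comes within any $\epsilon>0$ of this value. It is asymptotically linear throughout the model, and its variance never exceeds the nonparametric efficiency bound.

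Third, we determine exactly when the value is zero. We also show that with many covariates it can consume almost the whole gain offered by the external data.

### 1.1 Related work

The closest work is [1] and the general theory of adaptive debiased machine learning [2]. Both give sufficient conditions at a given distribution, and [2, Remark 1] allows the oracle model to be larger than the true support. Our results are compatible with these theorems and quantify how much larger it must sometimes be. Later work on A-TMLE covers matched sampling of external patients [4], finite-sample gains and a variance identity for a fixed working model [5], and policy values [6]. We know of no earlier lower bound of the present kind.

Le Cam [7] showed that super-efficiency is confined to a null set, and Vovk [8] that it is confined to a countable set for a scalar parameter. Such results limit the size of the set, and do not give the best simultaneous variance over a family of submodels. Leeb and Pötscher [9] showed that sparse estimators have unbounded maximal scaled risk. Chen, Zhang and Ye [10] obtained limits on adaptation when experimental and observational data are combined. In these two papers the unfavorable distribution changes with $n$, whereas ours is fixed.

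Several of our tools come from elsewhere. The estimator combines control variates [11, 12] with consistent moment selection [13]. The last step of the lower bound is a condensation of singularities in the manner of Banach and Steinhaus [14]. That the sharp and germ fields of the Brownian sheet differ on a diagonal is classical [15, 16, 17]. What is new is the identification of this difference with a statistical minimax value, and the folding argument that makes the identification exact.

### 1.2 Organization of the article

Section 2 defines the regret. Section 3 develops the geometry of knot sets. Sections 4 and 5 prove matching lower and upper bounds, and Section 6 evaluates them. Section 7 discusses limitations. The lemmas are proved in Appendix A.

## 2 The Adaptation Problem

The data are $n$ independent copies of $(S,W,A,Y)\sim P$. Here $S=1$ indicates trial membership, $W\in[0,1]^d$ is a covariate vector, $A\in\{0,1\}$ is the treatment and $Y$ is the outcome. Write $X=(W,A)$ and $\mathcal X=[0,1]^d\times\{0,1\}$, and let $\lambda$ be Lebesgue times counting measure on $\mathcal X$. As in [1], the target is $\Psi(P)=E\,\Delta(W)$, with $\Delta$ defined in Table 1.

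| Notation | Description |
|---|---|
| $p_s(x)$ | Density of $(S,X)$; $p=(p_0,p_1)$ is the *design* |
| $\pi=p_1/(p_0+p_1)$ | Enrollment probability given $X$ |
| $H=(2a-1)/P(A=a\mid W=w)$ | Inverse probability weight for the pooled data |
| $h=H/\pi$ | Inverse probability weight for the trial |
| $m=p_0p_1/(p_0+p_1)$ | Overlap weight |
| $Q(s,x)=E(Y\mid S=s,X=x)$ | Outcome regression |
| $\Delta(w)=Q(1,w,1)-Q(1,w,0)$ | Conditional treatment effect in the trial |
| $\tau(x)=Q(1,x)-Q(0,x)$ | Enrollment effect, or *bias* |

*Table 1: Notation. Dependence on $P$ is suppressed.*

We use the inner product
$$\langle b,b'\rangle=\int bb'm\,d\lambda=E[\pi(1-\pi)bb']$$
and its norm $\|\cdot\|$. The unweighted $L^2$ norm is $\|\cdot\|_2$.

### 2.1 Statistical model

For a knot $x=(t,a)\in\mathcal X$, the zero-order HAL basis function is $\phi_x(X)=1(W\ge t,\,A\ge a)$. The model $\mathcal M$ is defined by three assumptions.

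- **A1.** The design lies in a known set $\mathcal G$ of continuous, strictly positive densities that is compact in the supremum norm.
- **A2.** $\operatorname{Var}(Y\mid S,X)=\sigma^2$ for a fixed $\sigma^2\in(0,\infty)$.
- **A3.** Each $Q(s,\cdot)$ has finite sectional variation norm, that is, it equals $\int\phi_x\,d\mu(x)$ for a finite signed measure $\mu$.

By A1, the norms $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent. We write $\mathcal M_p$ for the distributions in $\mathcal M$ with design $p$.

### 2.2 Simple biases and their oracle variance

Fix a maximal interaction order $k\in\{1,\dots,d\}$. Let $\mathcal X_k$ be the set of knots $(t,a)$ in which $t$ has at most $k$ nonzero coordinates. Fix also a finite set $F_0\subset\mathcal X_k$ containing the intercept knot $(0,0)$. This set represents the minimal working model that [1] suggests enforcing.

For $B\subset\mathcal X_k$, let $T(B)$ be the closed span of $\{\phi_x:x\in B\}$. Let $h_B$ be the projection of $h$ onto $T(B)$, and put
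$$v(B)=\|h_B\|^2.$$

We call $P$ *simple* if $\tau\in T(F)$ for some finite $F$ with $F_0\subset F\subset\mathcal X_k$. The nonzero basis functions are linearly independent, so there is a smallest such set, denoted $F_P$.

**Lemma 1.** *For $b\in L^2(\lambda)$, let*
$$D_b=\Delta(W)-\Psi(P)+\{H+(S-\pi)b\}(Y-Q).$$
*Then $PD_b^2=\operatorname{Var}\Delta(W)+\sigma^2(EH^2+\|b\|^2)$. The nonparametric efficient influence function of $\Psi$ is $D_h$. With a correct finite bias model $T(F)$ and a nonparametric pooled effect, the influence function in [1] is $D_{h_F}$.*

The *oracle variance* at a simple $P$ is therefore
$$V^{\rm or}(P)=\operatorname{Var}\Delta(W)+\sigma^2\{EH^2+v(F_P)\}.$$

### 2.3 Regret

An estimator $\hat\psi_n$ is *valid at $p$* if it has two properties.

1. At every $P\in\mathcal M_p$, we have $\hat\psi_n-\Psi(P)=O_P(n^{-1/2})$.
2. At every simple $P\in\mathcal M_p$, it is asymptotically linear: $\hat\psi_n-\Psi(P)=P_n\varphi_P+o_P(n^{-1/2})$ for some mean-zero $\varphi_P\in L^2(P)$.

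No regularity or uniformity is required, and the estimator may use knowledge of $p$. Its *regret* is
$$R_p(\hat\psi)=\sup_{P\in\mathcal M_p\text{ simple}}\frac{P\varphi_P^2-V^{\rm or}(P)}{\sigma^2}.$$

A natural scale for the regret is
$$\bar\rho(p)=v(\mathcal X_k)-v(F_0),$$
the most that the oracle can save relative to using the whole dictionary. If $k=d$, then $T(\mathcal X_k)=L^2(\lambda)$, and $\bar\rho(p)$ is the regret of the nonparametric efficient estimator.

## 3 Ingredients for Computing the Minimax Regret: Sharp Space, Germ Space and Folding

### 3.1 Sharp and germ spaces

Let $\mathcal K$ be the family of compact sets $K$ with $F_0\subset K\subset\mathcal X_k$. It is compact in the Hausdorff metric. Let $K^\delta$ be the set of knots in $\mathcal X_k$ at sup-distance less than $\delta$ from $K$. We call $T(K)$ the *sharp space* of $K$, and
$$T^+(K)=\bigcap_{\delta>0}T(K^\delta)$$
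its *germ space*. The names come from the Brownian sheet obtained by integrating $\phi_x$ against white noise. Its values on $K$ correspond to $T(K)$, and the information contained in every neighborhood of $K$ corresponds to $T^+(K)$.

Let $h_K^+$ be the projection of $h$ onto $T^+(K)$. Then $v^+(K):=\|h_K^+\|^2=\lim_{\delta\downarrow0}v(K^\delta)$. Define
$$\gamma(K)=v^+(K)-v(K),\qquad \rho(p)=\sup_{K\in\mathcal K}\gamma(K).$$
Clearly $0\le\rho\le\bar\rho$.

For $f\in L^2(\lambda)$, put $U_f(x)=\int f\phi_x\,d\lambda$. We say that $f$ *annihilates* a space if $\int fb\,d\lambda=0$ for all $b$ in it. The projection theorem gives
$$
v(K)=\min_{f:\ U_f=0\text{ on }K}\|h-f/m\|^2,\qquad
v^+(K)=\max_{b\in T^+(K)}\{2\langle h,b\rangle-\|b\|^2\}.\tag{1}
$$
The second formula also holds for $v(K)$, with $T(K)$ in place of $T^+(K)$.

**Lemma 2.**

*(a) The function $v$ is lower semicontinuous on $\mathcal K$.*

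*(b) If $K$ is finite, then $T^+(K)=T(K)$.*

*(c) Consider the cube $[0,1]^\ell$, with all knots allowed and no treatment coordinate. Let $Z$ be the indicator of a set that omits the origin and whose relative boundary $C$ is nonempty and Lebesgue-null. Then $Z\in T^+(C)$.*

### 3.2 Folding a knot set

The next lemma drives the lower bound. It says that a set with a large gap can absorb any nearby knot, while keeping both its gap and finitely many prescribed knots.

**Lemma 3.** *Let $K\in\mathcal K$ satisfy $\gamma(K)>r$, and let $F$ be finite with $F_0\subset F\subset K$. There is $\delta>0$ such that, for every $x\in K^\delta$, some $K'\in\mathcal K$ satisfies*
$$F\cup\{x\}\subset K',\qquad\gamma(K')>r.$$

Simply adding $x$ to $K$ gives no evident control of $v$. The proof instead folds each coordinate axis over a very short interval. The fold sends $x$ into $K$, fixes $F$, and changes both variational problems in (1) only slightly.

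## 4 Lower Bound on the Regret of Every Valid Estimator

Fix $p$. Suppose that $\hat\psi_n$ is asymptotically linear at every simple $P\in\mathcal M_p$, and that $R_p(\hat\psi)\le r<r'<\rho(p)$. We construct a distribution at which it is not $\sqrt n$-consistent.

**A family of simple distributions.** For $\theta=(q,\tau)$, let $P_\theta$ have design $p$ and
$$Y\mid S,X\sim N\big(q(X)-(1-S)\tau(X),\,\sigma^2\big).$$
Then $\Psi(P_\theta)=E[Hq]$. Let $\Theta$ consist of the pairs of finite combinations of basis functions such that

- $\operatorname{Var}\{q(W,1)-q(W,0)\}<\sigma^2(r'-r)$, and
- $\tau\in T(F)$ for some finite $F$ and some $K\in\mathcal K$ with $F_0\subset F\subset K$ and $\gamma(K)>r'$.

Since $r'<\rho(p)$, we have $(0,0)\in\Theta$.

Given $\theta\in\Theta$, choose such $F$ and $K$, and take $\delta$ from Lemma 3 applied at level $r'$. Call the directions
$$(\phi_x,0),\ x\in\mathcal X,\qquad\text{and}\qquad(0,\phi_x),\ x\in K^\delta,$$
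*admissible*. A sufficiently small step from $\theta$ in any one admissible direction stays in $\Theta$. For the first type this holds by continuity, and for the second by Lemma 3.

**Some admissible direction produces a drift.** For $\dot\theta=(\dot q,\dot\tau)$, put $\dot Q=\dot q-(1-S)\dot\tau$. Write $\varphi=\varphi_{P_\theta}$ and define the continuous linear functional
$$\kappa(\dot\theta)=\sigma^{-2}P_\theta[\varphi\,\dot Q\,(Y-Q)]-E[H\dot q].$$
The log-likelihood ratio of $\theta+z\dot\theta/\sqrt n$ to $\theta$ is
$$z\sigma^{-2}\sqrt n\,P_n[\dot Q(Y-Q)]-z^2P_n\dot Q^2/(2\sigma^2).$$

We use Le Cam's third lemma [18, Example 6.7]. Suppose a statistic and a log-likelihood ratio are jointly asymptotically normal, and the limiting mean of the latter is minus half its variance. Then the alternative shifts the normal limit of the statistic by their covariance. Hence, under $\theta+z\dot\theta/\sqrt n$,
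$$\sqrt n\{\hat\psi_n-\Psi(P_{\theta+z\dot\theta/\sqrt n})\}\Rightarrow N\big(z\kappa(\dot\theta),\,P_\theta\varphi^2\big).\tag{2}$$

Suppose that $\kappa$ vanished in every admissible direction. It would then vanish on their closed span, which contains $L^2(\lambda)\times T^+(K)$. Take $\dot\tau=b:=h_K^+$ and $\dot q=H+(1-\pi)b$. Then $\dot Q=H+(S-\pi)b$, and
$$E[H\dot q]=EH^2+\langle h,b\rangle=EH^2+v^+(K)=E\dot Q^2.$$
The equation $\kappa(\dot\theta)=0$ and the Cauchy–Schwarz inequality give $P_\theta\varphi^2\ge\sigma^2\{EH^2+v^+(K)\}$. Since $F_{P_\theta}\subset K$,
$$\frac{P_\theta\varphi^2-V^{\rm or}(P_\theta)}{\sigma^2}\ge\gamma(K)-\frac{\operatorname{Var}\Delta(W)}{\sigma^2}>r.$$
This contradicts $R_p(\hat\psi)\le r$. Thus every $\theta\in\Theta$ has an admissible direction with $\kappa\ne0$.

**The drifts accumulate at one distribution.** Start from $\theta_0=(0,0)$ and $n_0=1$. Given $\theta_{j-1}\in\Theta$, choose an admissible $\dot\theta$ with $\kappa(\dot\theta)\neq0$. Choose $z$ so that the limit in (2) gives probability more than $1-1/j$ to $\{|y|>j\}$. Then choose $n_j>n_{j-1}$ so large that $\theta_j=\theta_{j-1}+z\dot\theta/\sqrt{n_j}$ belongs to $\Theta$ and
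$$
\frac{|z|}{\sqrt{n_j}}\le\frac{2^{-j}}{\sqrt{n_{j-1}}},\qquad
P_{\theta_j}\big(\sqrt{n_j}\,|\hat\psi_{n_j}-\Psi(P_{\theta_j})|>j\big)>1-\frac1j.\tag{3}
$$

The absolute values of the added coefficients sum to at most one. Therefore $\theta_j$ converges uniformly to a pair $\theta_\infty$ with $P_{\theta_\infty}\in\mathcal M_p$.

The regressions under $\theta_j$ and $\theta_\infty$ differ by at most $2^{-j}/\sqrt{n_j}$ everywhere. So their targets differ by at most $2^{1-j}/\sqrt{n_j}$, and their $n_j$-fold product laws have Kullback–Leibler divergence at most $4^{-j}/(2\sigma^2)$. By Pinsker's inequality, the event in (3) also has probability tending to one under $\theta_\infty$. We have proved the following theorem.

**Theorem 1.** *Let $\hat\psi_n$ be asymptotically linear at every simple $P\in\mathcal M_p$, with $R_p(\hat\psi)<\rho(p)$. Then there are a fixed $P_\infty\in\mathcal M_p$ and sample sizes $n_j\to\infty$ such that*
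$$\sqrt{n_j}\,|\hat\psi_{n_j}-\Psi(P_\infty)|\to\infty\quad\text{in }P_\infty\text{-probability}.$$
*Consequently every estimator that is valid at $p$ has regret at least $\rho(p)$.*

At $P_\infty$, any interval centered at $\hat\psi_n$ with width $O_P(n^{-1/2})$ has coverage tending to zero along $n_j$. The theorem places no restriction on how the estimator is built. In particular, it allows a second learned model for the pooled treatment effect, as in [1].

## 5 Construction of an Estimator that Matches the Lower Bound

The estimator tests a finite list of linear restrictions on the bias and exploits those that pass. The next lemma supplies the list.

**Lemma 4.** *For every $\epsilon>0$ and integer $N$, there are bounded functions $f_1,\dots,f_J$ with the following property. For each $p\in\mathcal G$ and $K\in\mathcal K$, some $f_i$ annihilates $T(K)$ and satisfies*
$$\|h-f_i/m\|^2\le v(K)+\rho(p)\,1(|K|>N)+\epsilon.$$

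We impose one condition on the nuisance estimators.

**Rate condition.** The estimator $\hat p$ takes values in a fixed compact subset of $(0,\infty)$. At every $P\in\mathcal M$, both $\|\hat p-p\|_2$ and $\|\hat Q-Q\|_2$ are $o_P(1)$, and their product is $o_P(n^{-1/2})$.

When $\mathcal G=\{p\}$, this condition holds with $\hat p=p$ and any $L^2$-consistent regression estimator, such as a histogram. Below, hats denote plug-in versions. In each empirical average, an observation uses nuisance estimates fitted on the other half of the sample.

**Algorithm 1.**

1. Compute $\hat\psi^0=P_n[\hat\Delta+S\hat h(Y-\hat Q)]$.
2. For $f$ in the span of the list, define
$$\hat\Lambda(f)=P_n\Big[\int f\hat\tau\,d\lambda+\frac{(2S-1)f(X)}{\hat p_S(X)}(Y-\hat Q)\Big].$$
3. Retain the indices $\hat I=\{i:|\hat\Lambda(f_i)|\le n^{-1/4}\}$.
4. Using either half-sample fit, let $\hat f$ minimize $\int(\hat h-f/\hat m)^2\hat m\,d\lambda$ over $\operatorname{span}\{f_i:i\in\hat I\}$.
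5. Return $\hat\psi_n=\hat\psi^0-\hat\Lambda(\hat f)$.

Let $\Lambda(f)=\int f\tau\,d\lambda$. Given the training half, the summands in steps 1 and 2 have biases, for $\Psi$ and $\Lambda(f)$ respectively, equal to
$$\int(\hat h-h)(Q-\hat Q)(1,\cdot)\,p_1\,d\lambda
\quad\text{and}\quad
\sum_s(2s-1)\int f\Big(\frac{p_s}{\hat p_s}-1\Big)(Q-\hat Q)(s,\cdot)\,d\lambda.$$
Both are $o_P(n^{-1/2})$ by the rate condition. The summands also converge in $L^2(P)$ to their versions at the true nuisances. Conditional Chebyshev inequalities then show that $\hat\psi^0$ and $\hat\Lambda(f)$ are asymptotically linear, with influence functions
$$D_h\qquad\text{and}\qquad\frac{(2S-1)f}{p_S}(Y-Q)=(S-\pi)\frac fm(Y-Q).$$

It follows that $\hat I=I_P:=\{i:\Lambda(f_i)=0\}$ with probability tending to one. On $\operatorname{span}\{f_i:i\in I_P\}$, the coefficients of the quadratic criterion in step 4 converge to those of $\|h-f/m\|^2$. This limit is strictly convex, so $\hat f$ converges in probability to its minimizer $f_P$.

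On the same finite-dimensional space, $\hat\Lambda$ is a linear functional of norm $O_P(n^{-1/2})$. Thus $\hat\Lambda(\hat f)=\hat\Lambda(f_P)+o_P(n^{-1/2})$, and $\hat\psi_n$ has influence function $D_{h-f_P/m}$.

Since $f=0$ is a candidate, $\|h-f_P/m\|\le\|h\|$. If $P$ is simple, the function that Lemma 4 provides for $K=F_P$ is also a candidate. Combining these facts with Lemma 1 and Theorem 1 gives our main result.

**Theorem 2.** *Fix $\epsilon>0$ and $N$, and assume the rate condition. Algorithm 1 has the following properties.*

***Validity:*** *It is asymptotically linear at every $P\in\mathcal M$, with variance at most the nonparametric bound $PD_h^2$.*

***Regret:*** *$R_p(\hat\psi)\le\rho(p)+\epsilon$ for all $p\in\mathcal G$ simultaneously.*

***Small models:*** *Its variance is at most $V^{\rm or}(P)+\sigma^2\epsilon$ at every simple $P$ with $|F_P|\le N$.*

*Moreover, for every continuous positive design $p$, and with no rate condition,*
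$$\inf_{\hat\psi\text{ valid at }p}R_p(\hat\psi)=\sup_{K\in\mathcal K}\{v^+(K)-v(K)\}.$$

The empirical variance of the fitted influence function is consistent. Wald intervals based on Algorithm 1 therefore have their nominal limiting coverage at every $P\in\mathcal M$.

## 6 Dependence of the Minimax Regret on Interactions and Dimension

### 6.1 When the regret vanishes

The case $k=1$ is HAL with a bias that is additive within each treatment arm.

**Lemma 5.** *If $k=1$, then $T^+(K)=T(K)$ for all $K\in\mathcal K$.*

**Lemma 6.** *If $k\ge2$ and $\gamma(K)=0$ for all $K\in\mathcal K$, then $\bar\rho(p)=0$.*

To prove Lemma 6, we apply its hypothesis to short antidiagonal segments. This forces the cost of adding one knot to satisfy a transport equation, whose only solution with the required boundary values is zero.

### 6.2 Many covariates

Let $k=d$. Suppose that neither $p$ nor the basis functions indexed by $F_0$ depend on the last $\ell\ge2$ covariates. These covariates are then independent and uniform, and unrelated to enrollment and treatment. They may still affect the outcome and the bias. The matching design of [4] aims to make all covariates unrelated to enrollment and treatment.

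Write $\mathcal X=\mathcal X'\times[0,1]^\ell$ and $u=h-h_{F_0}$. Then $u$ is a function on $\mathcal X'$ with $\|u\|^2=\bar\rho$. Take $Z$ and $C$ as in Lemma 2(c), and put $K=F_0\cup(\mathcal X'\times C)$. Suppose that $g\in L^2([0,1]^\ell)$ has average one on the orthant $\{w\ge t\}$ for every $t\in C$.

The function $u(1-g)$ is orthogonal to $T(F_0)$ because $u$ is. It is orthogonal to the other generators of $T(K)$ by the choice of $g$. Also, $h_{F_0}+uZ\in T^+(K)$. The two formulas in (1) give
$$v(K)\le v(F_0)+\bar\rho\int g^2,\qquad v^+(K)\ge v(F_0)+\bar\rho\int Z.$$
Therefore
$$\rho\ge\bar\rho\Big(\int Z-\int g^2\Big).\tag{4}$$

First use only two of the $\ell$ covariates, absorbing the rest into $\mathcal X'$. Take $Z=1(w_1+w_2>1)$ and $g=2(w_1+w_2-1)_+$. On the orthant with corner $(s,1-s)$, the mean of $w_1+w_2-1$ is $1/2$, as required. Here $\int Z=1/2$ and $\int g^2=1/3$, so $\rho\ge\bar\rho/6$.

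Next use all $\ell$ covariates. Put $\Sigma(w)=-\sum_j\log(1-w_j)$, which is distributed as a sum of $\ell$ independent standard exponentials. Take
$$C=\{\Sigma=\ell/2\},\qquad Z=1(\Sigma>\ell/2),\qquad g=(3/4)^\ell e^{(\Sigma-\ell/2)/4}.$$
Given $w\ge t$ with $t\in C$, memorylessness shows that $\Sigma-\ell/2$ is again such a sum. So $g$ has average one on that orthant. A direct calculation and Markov's inequality give
$$\int g^2=\Big(\frac{9e^{-1/4}}8\Big)^\ell<0.88^\ell,\qquad
1-\int Z\le e^{\ell/2}\int e^{-\Sigma}=\Big(\frac{\sqrt e}2\Big)^\ell<0.88^\ell.$$
Together with (4) and Lemmas 5 and 6, this establishes the following theorem.

**Theorem 3.** *Consider any continuous positive design $p$ and any minimal working model $F_0$.*

***Additive bias:*** *If $k=1$, then $\rho(p)=0$.*

***Interactions:*** *If $k\ge2$, then $\rho(p)>0$ if and only if $\bar\rho(p)>0$.*

***Many covariates:*** *If $k=d$, and $\ell\ge2$ covariates enter neither the design nor the minimal model, then*
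$$\max\{1/6,\ 1-2(0.88)^\ell\}\,\bar\rho(p)\le\rho(p)\le\bar\rho(p).$$

For example, let $S$, $A$ and $W$ be independent, with $W$ uniform, $P(A=1)=1/2$ and $P(S=1)=1/4$. Let $k=d$, and let $F_0$ contain only the intercept. Apart from the common term $\operatorname{Var}\Delta(W)$, oracle variances range from $4\sigma^2$ to the nonparametric bound $16\sigma^2$. Ignoring the external outcomes thus has regret $12$. Every valid estimator has regret at least $2$ when $d=2$, and at least $11.4$ when $d=30$.

## 7 Discussion

A finite HAL expansion is not, by itself, a notion of simplicity that a valid estimator can fully exploit. Finitely many knots can imitate a surface. The oracle corrects only for knots on that surface, while a valid estimator must eventually pay for its neighborhood too. Enforcing a minimal working model does not remove this price unless it removes the whole gain.

Two restrictions do remove it, up to an arbitrary $\epsilon$. One is to seek oracle performance only for additive biases. The other is to seek it only up to a number of knots fixed in advance. Neither restriction has to be true for Algorithm 1 to be valid.

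The results have several limitations. They are asymptotic, and the unfavorable simple biases may have many knots. Lemma 4 uses compactness and gives no bound on the length of the list, so Algorithm 1 shows that the bound is sharp without being a tuned practical method. We treat zero-order splines and homoskedastic outcomes. Finally, the lower bound concerns estimators that are asymptotically linear at simple biases. We have not determined what can be gained by allowing non-normal limits, or influence functions that do not converge.

## References

1. M. van der Laan, S. Qiu, J. M. Tarp and L. van der Laan. Adaptive-TMLE for the average treatment effect based on randomized controlled trial augmented with real-world data. arXiv:2405.07186.
2. L. van der Laan, M. Carone, A. Luedtke and M. van der Laan. Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544, version of March 2026.
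3. D. Benkeser and M. van der Laan. The highly adaptive lasso estimator. *Proc. IEEE DSAA*, 2016.
4. S. Qiu, J. Tarp, A. Mertens and M. van der Laan. An estimator-robust design for augmenting randomized controlled trials with external real-world data. arXiv:2501.17835.
5. M. E. Karim. When does trial–real-world data fusion improve precision? Model auditing and selection-aware inference for adaptive-TMLE. arXiv:2607.02787.
6. Y. Xu and M. van der Laan. Adaptive targeted maximum likelihood estimation of the mean potential outcome under a treatment rule. arXiv:2605.01671.
7. L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1, 1953.
8. V. Vovk. Superefficiency from the vantage point of computability. *Statist. Sci.* 24:73–86, 2009.
9. H. Leeb and B. M. Pötscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142:201–211, 2008.
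10. S. Chen, B. Zhang and T. Ye. Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.
11. S. Yang and P. Ding. Combining multiple observational data sources to estimate causal effects. *J. Amer. Statist. Assoc.* 115:1540–1554, 2020.
12. H. H. Li. Efficient estimation and data fusion under general semiparametric restrictions on outcome mean functions. arXiv:2406.06941.
13. D. W. K. Andrews. Consistent moment selection procedures for generalized method of moments estimation. *Econometrica* 67, 1999.
14. S. Banach and H. Steinhaus. Sur le principe de la condensation de singularités. *Fund. Math.* 9:50–61, 1927.
15. J. B. Walsh. An introduction to stochastic partial differential equations. *Lecture Notes in Math.* 1180, Springer, 1986.
16. R. C. Dalang and F. Russo. A prediction problem for the Brownian sheet. *J. Multivariate Anal.* 26:16–47, 1988.
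17. R. C. Dalang and J. B. Walsh. The sharp Markov property of the Brownian sheet and related processes. *Acta Math.* 168:153–218, 1992.
18. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## Appendix A: Proofs of the Lemmas

We first record a fact about changes of coordinates. A *coordinate map* has the form $\Phi(w,a)=(\Phi_1(w_1),\dots,\Phi_d(w_d),a)$. Each $\Phi_j:[0,1]\to[0,1]$ is continuous and piecewise linear, and fixes $0$ and $1$. It need not be monotone. Put $f_\Phi=(f\circ\Phi)\prod_j\Phi_j'$.

**Lemma A.** *We have $U_{f_\Phi}=U_f\circ\Phi$. Consider a sequence of coordinate maps with uniformly bounded slopes and numbers of pieces, in which each $\Phi_j$ is the identity outside a set of measure tending to zero. Then $f_\Phi\to f$ for every $f\in L^2(\lambda)$. If the absolute slopes are also bounded away from zero, then composition with $\Phi$ is bounded on $L^2(\lambda)$, and $b\circ\Phi\to b$ for every $b\in L^2(\lambda)$.*

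*Proof.* Changing variables on each linear piece shows that the stated operators are uniformly bounded on $L^2(\lambda)$. For continuous functions, the identity follows by substitution in each coordinate, and the convergence follows from boundedness. Density extends both statements to $L^2(\lambda)$. ∎

**Proof of Lemma 1.** The variance formula follows from A2 and $E(S-\pi\mid X)=0$. Since $H+(S-\pi)h=Sh$, the function $D_h$ is the gradient in [1, Lemma 1].

Let $\bar Q=E(Y\mid X)$ and $\bar\Delta(w)=\bar Q(w,1)-\bar Q(w,0)$. The pooled effect has gradient $\bar\Delta-E\bar\Delta+H(Y-\bar Q)$. When $\tau\in T(F)$, the three components of the bias gradient in [1, Lemma 8] are
$$\bar\Delta-\Delta-E(\bar\Delta-\Delta),\qquad H\tau(S-\pi),\qquad-(S-\pi)h_F(Y-Q).$$
The last expression uses $E[H(1-\pi)\phi_x]=\langle h,\phi_x\rangle$. Subtracting these components and using $Q=\bar Q+(S-\pi)\tau$ gives $D_{h_F}$. ∎

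**Proof of Lemma 2.** (a) The value $v(K)$ is the supremum of $2\langle h,b\rangle-\|b\|^2$ over finite combinations $b$ with knots in $K$. If $K_i\to K$, each such knot is a limit of knots in $K_i$. The claim follows because $x\mapsto\phi_x$ is continuous in $L^2$.

(b) Let $f$ annihilate $T(K)$, and take $\delta$ small. For each $j$th coordinate $c$ of a point of $K$, let $\Phi_j$ equal $c$ within distance $\delta$ of $c$. Let it be the identity outside the $2\delta$-neighborhoods of these values, and linear in between. Then $\Phi(K^\delta)\subset K$, so $U_{f_\Phi}=0$ on $K^\delta$. Hence $f_\Phi$ annihilates $T^+(K)$. By Lemma A, $f_\Phi\to f$ as $\delta\to0$, so $f$ annihilates $T^+(K)$ too.

(c) Let $Z_N(w)=Z(\lfloor Nw\rfloor/N)$. Then $Z_N\to Z$ off $C$, and hence in $L^2$. The function $Z_N$ is a finite combination of basis functions with knots on the grid. The coefficient at the origin is $Z(0)=0$. At any other grid knot $t$, the coefficient is the mixed backward difference of $Z$ in the coordinates with $t_j>0$. If it is nonzero, $Z$ is nonconstant on a box that contains $t$ and has sides at most $1/N$. That box meets $C$. Thus $Z_N\in T(C^\delta)$ whenever $1/N<\delta$. ∎

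**Proof of Lemma 3.** By compactness of $K$, it suffices to consider a sequence of knots $x\in\mathcal X_k$ converging to some $y\in K$, and to construct $K'$ for all late terms. These terms have the same treatment coordinate as $y$.

Let $\zeta$ be the identity outside $[0,2]$. On $[0,2]$, let it interpolate linearly between
$$(0,0),\quad(1/2,1/2),\quad(1,0),\quad(2,2).$$
Put $e_j=x_j-y_j$. If $e_j=0$, let $\Phi_j$ be the identity. Otherwise define
$$\Phi_j(y_j+e_js)=y_j+e_j\zeta(s).$$

For late terms, the interval between $y_j$ and $y_j+2e_j$ lies in $[0,1]$. Apart possibly from $y_j$, which is fixed, it contains neither $0$ nor $1$ nor any $j$th coordinate of a point of $F$. Hence $\Phi$ is a coordinate map that fixes $F$ and sends $x$ to $y$. Its slopes belong to $\{1,-1,2\}$, so all of Lemma A applies. Define
$$K'=\Phi^{-1}(K)\cap\mathcal X_k.$$
This set belongs to $\mathcal K$ and contains $F\cup\{x\}$.

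*The sharp cost.* Let $f$ attain the minimum in (1) for $K$. Then $U_{f_\Phi}=U_f\circ\Phi$ vanishes on $K'$, and $f_\Phi\to f$. Thus $\limsup v(K')\le v(K)$.

*The germ cost.* Let $z\in\mathcal X_k$. If $z_j=0$, then $1(\Phi_j(w_j)\ge z_j)=1(w_j\ge0)$ and $\Phi_j(0)=z_j$. If $z_j>0$, this indicator is almost everywhere a finite signed sum of indicators $1(w_j\ge s)$ with $\Phi_j(s)=z_j$. Multiplying over the coordinates gives
$$\phi_z\circ\Phi\in T\big(\Phi^{-1}(z)\cap\mathcal X_k\big).$$
For fixed $\Phi$ and any $\eta>0$, compactness gives $\delta>0$ with $\Phi^{-1}(K^\delta)\cap\mathcal X_k\subset(K')^\eta$. Composition with $\Phi$ is bounded, so it maps $T^+(K)$ into $T^+(K')$. Using $h_K^+\circ\Phi\to h_K^+$ in (1), we obtain $\liminf v^+(K')\ge v^+(K)$.

Therefore $\liminf\gamma(K')\ge\gamma(K)>r$. ∎

**Proof of Lemma 4.** First fix $p$ and $K$, and put $\eta=\epsilon/3$. Choose $\delta$ with $v(K^{2\delta})<v^+(K)+\eta$. The function $f=m(h-h_{K^{2\delta}})$ annihilates $T(K^{2\delta})$ and satisfies $\|h-f/m\|^2=v(K^{2\delta})$.

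Let a bar denote averaging over the cells of a dyadic grid of mesh less than $\delta$, separately in each arm. Then $\int\bar f\phi_x\,d\lambda=\int f\bar\phi_x\,d\lambda$. The function $\bar\phi_x$ is a convex combination of basis functions whose knots round the coordinates of $x$ to the grid. Zero coordinates stay zero. If $x\in K^\delta$, all these knots lie in $K^{2\delta}$. So the bounded function $\bar f$ annihilates $T(K^\delta)$. For a fine enough grid, it also satisfies $\|h-\bar f/m\|^2<v^+(K)+\eta$.

By Lemma 2(a), all $K'$ in some Hausdorff neighborhood of $K$ satisfy $K'\subset K^\delta$ and $v(K')>v(K)-\eta$. For these sets, $\bar f$ annihilates $T(K')$ and
$$\|h-\bar f/m\|^2<v(K')+\gamma(K)+2\eta.$$
Take a finite subcover of $\mathcal K$. Take another of its closed subfamily $\{|K|\le N\}$, with centers in that subfamily, where $\gamma=0$ by Lemma 2(b). The combined list has the required property at $p$, with $2\eta$ in place of $\epsilon$.

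Finally let $p$ vary. In the formula $v(B)=\max_{b\in T(B)}\int(2hb-b^2)m\,d\lambda$, the maximizers are bounded in $L^2(\lambda)$ uniformly over $B$ and $p\in\mathcal G$. Hence $v(B)$ is continuous in $p$ uniformly over $B$, and $\rho$ is continuous. Each $\|h-f_i/m\|^2$ is also continuous in $p$. The list for $p$ therefore works with $3\eta$ on a neighborhood of $p$. A finite subcover of $\mathcal G$ completes the proof. ∎

**Proof of Lemma 5.** The representation $b(w,a)=b_0(w)+ab_1(w)$ identifies $L^2(\lambda)$, up to an equivalent norm, with two copies of $L^2([0,1]^d)$. Knots with $a=0$ and $a=1$ act on separate copies. We may therefore drop the treatment coordinate, so that $\mathcal X_1$ is a star of $d$ unit segments.

Consider a continuous function $U$ on the star that vanishes at the tips. Suppose that its restriction $U_j$ to each segment is absolutely continuous with square-integrable derivative. Define
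$$f^U(w)=-\sum_jU_j'(w_j)-(d-1)U(0).$$
Integrating out all coordinates but $w_j$ leaves $-U_j'(w_j)$. Hence $\int f^U\phi_x=U(x)$ on the star.

Now let $f$ annihilate $T(K)$, and let $U$ be the restriction of $U_f$ to the star. Then $f$ and $f^U$ define the same functional on $T(\mathcal X_1)$. We apply the standard Sobolev truncation $U^\eta=\operatorname{sign}(U)(|U|-\eta)_+$. It vanishes near $K$, so $f^{U^\eta}$ annihilates $T^+(K)$. Since $U_j'=0$ almost everywhere on $\{U_j=0\}$, we have $f^{U^\eta}\to f^U$ in $L^2$ as $\eta\to0$. Thus $f$ annihilates $T^+(K)$. ∎

**Proof of Lemma 6.** Put $\nu(x)=v(F_0\cup\{x\})-v(F_0)$. It suffices to prove that $\nu=0$ on $\mathcal X_k$, because then $h-h_{F_0}$ is orthogonal to every $\phi_x$ with $x\in\mathcal X_k$.

The function $\nu$ is lower semicontinuous by Lemma 2(a), and upper semicontinuous by Lemma 2(b). It vanishes if some covariate coordinate of $x$ equals one.

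Since $k\ge2$, every knot lies in a square contained in $\mathcal X_k$, obtained by varying two covariate coordinates and fixing the others. Label the free coordinates $t=(t_1,t_2)$. We may assume that the fixed covariate coordinates are less than one. Write
$$\phi_t=\chi\,1(w_1\ge t_1,\,w_2\ge t_2),$$
where $\chi$ is the indicator in the remaining variables. Let $\Omega$ be the set of $t\in(0,1)^2$ such that, for $j=1,2$, no knot of $F_0$ has $j$th coordinate $t_j$.

*Step 1: the derivatives of $\nu$.* For $t\in\Omega$, write $h_{F_0\cup\{t\}}=e+M\phi_t$ with $e\in T(F_0)$. Let $\Gamma_j$ be the face $\{w_j=t_j\}$ of the orthant $\{\phi_t=1\}$. With integrals over the remaining coordinates, put
$$\mu_j=\int_{\Gamma_j}m,\qquad u_j=\frac1{\mu_j}\int_{\Gamma_j}(h-e-M/2)\,m.$$
The functions $\mu_j(t)$ are continuous and positive on $(0,1)^2$. We have
$$v(F_0\cup\{t\})=\max_{e\in T(F_0),\,M\in\mathbb R}\Big\{2\langle h,e\rangle-\|e\|^2+2M\int\phi_t(h-e-M/2)\,m\,d\lambda\Big\}.$$
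This is a strictly concave finite-dimensional quadratic problem whose coefficients are continuously differentiable on $\Omega$. So $\nu$ is continuously differentiable there, and
$$\partial_j\nu=-2M\mu_ju_j.\tag{5}$$

*Step 2: the spaces of a short segment.* Fix $t\in\Omega$ and a small $\epsilon>0$. Let
$$K=F_0\cup\{(t_1+s,t_2-s):|s|\le\epsilon\}.$$
Put $\xi=w_1-t_1$, $\eta=t_2-w_2$ and $G=\chi1(\eta<\xi)$. The basis function at position $s$ is, almost everywhere,
$$\chi1(\eta\le s\le\xi)=\{1(\xi\ge s)-1(\eta\ge s)\}G.$$
For $\beta\in L^2[-\epsilon,\epsilon]$, extended by zero, let $c_\beta=\{\beta(\xi)-\beta(\eta)\}G$. Its norm is comparable to $\|\beta\|_2$, uniformly for small $\epsilon$. For the lower bound, restrict to $\eta<-\epsilon$. Subtracting the basis function at $s=0$ from the others now shows that
$$T(K)=T(F_0\cup\{t\})+\{c_\beta:\beta\in L^2[-\epsilon,\epsilon]\}.$$

For a partition $-\epsilon=s_0<\dots<s_N=\epsilon$, the function
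$$\sum_{i=0}^N\chi1(\eta\le s_i\le\xi)-\sum_{i=1}^N\chi1(\eta\le s_{i-1},\ s_i\le\xi)$$
equals $\chi$ times the indicator that $\eta\le s_i\le\xi$ for some $i$. Its knots lie within one mesh width of $K$. Refining the partition shows that $G1(\xi\ge-\epsilon,\eta\le\epsilon)\in T^+(K)$. Subtracting the basis function at either endpoint shows that the two strips
$$B_1=G1(|\xi|\le\epsilon),\qquad B_2=G1(|\eta|\le\epsilon)$$
belong to $T^+(K)$.

*Step 3: $u_1+u_2=0$.* Write $h_K=g+c_\beta$ with $g\in T(F_0\cup\{t\})$. The function $c_\beta$ is supported on the strips, which have measure $O(\epsilon)$. Outside them $g=h_K$, whose norm is at most $\|h\|$. Since $g$ lies in a fixed finite-dimensional space of bounded functions, it stays uniformly bounded as $\epsilon\to0$.

The normal equation $\langle h-g-c_\beta,c_\beta\rangle=0$ gives $\|c_\beta\|=O(\sqrt\epsilon)$, and hence $\int|\beta|=O(\epsilon)$. Projecting $h_K=g+c_\beta$ onto $T(F_0\cup\{t\})$ then shows that $g\to e+M\phi_t$ uniformly.

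Up to a set of measure $O(\epsilon^2)$, the strip $B_j$ is a slab of width $2\epsilon$ centered on $\Gamma_j$. On half of this slab $\phi_t=1$. The functions $h$ and $m$ are continuous, and $e$ does not depend on $w_j$ within the slab. Consequently
$$\langle h-g,B_j\rangle=2\epsilon\mu_ju_j+o(\epsilon),$$
$$\langle c_\beta,B_1\rangle=\mu_1\int\beta+o(\epsilon),\qquad\langle c_\beta,B_2\rangle=-\mu_2\int\beta+o(\epsilon).$$
By hypothesis $\gamma(K)=0$, so $h_K=h_K^+$ and $h-h_K$ is orthogonal to both strips. Divide the two orthogonality equations by $\mu_1$ and $\mu_2$ respectively, and add them. This gives $2\epsilon(u_1+u_2)=o(\epsilon)$, so $u_1+u_2=0$.

*Step 4: transport to the boundary.* By (5) and Step 3,
$$\mu_2\,\partial_1\nu+\mu_1\,\partial_2\nu=0\quad\text{on }\Omega.$$
The vector field $(\mu_2,\mu_1)/(\mu_1+\mu_2)$ is continuous on $(0,1)^2$, and its components are positive and sum to one. By Peano's theorem, an integral curve starts at each point of the open square. A maximal such curve tends in finite time to a point with $t_1=1$ or $t_2=1$.

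Both coordinates increase strictly, so the curve lies in $\Omega$ at all but finitely many times. The continuous function $\nu$ is therefore constant along the curve, and it vanishes at the endpoint. Thus $\nu=0$ on the open square, and by continuity on its closure. ∎
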